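# A Higher-Order Null Distribution for the Kernel Test of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under independence, the rescaled Hilbert-Schmidt independence criterion (HSIC) converges to a weighted sum of $\chi^2$ variables. Refining such a limit beyond order $1/m$, for sample size $m$, normally requires a smoothness assumption, since a quadratic statistic of discrete data can have atoms of that size. We show that HSIC needs no such assumption. If both covariance operators have infinite rank and the kernel diagonals have four moments, the null distribution function equals $F_0+F_1/m+F_2/m^2$ up to a uniform error $O(m^{-3+\varepsilon})$, for every $\varepsilon>0$. This covers Gaussian kernels with arbitrary marginals of infinite support. Finally, we show that the exponent 3 is optimal, and that $m^\varepsilon$ cannot be replaced by any power of $\log m$.

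## 1 Introduction

The independence test of Gretton et al. [11] rests on a limit theorem: under the null hypothesis, $m$ times the empirical HSIC converges in law to a weighted sum of $\chi^2$ variables [11, Theorem 2]. The weights are products of marginal eigenvalues [18], and the limit can be estimated consistently from the Gram spectra [4]. These results do not say how the distribution at a given sample size differs from its limit, or how precisely that difference can be described.

Much is known about this question for related statistics. Liu et al. [13] obtain the rate $O(m^{-1/2})$ for degenerate U-statistics of any order with three moments and three nonzero eigenvalues. The rate $O(1/m)$ is due to Bentkus and Götze [1] for U-statistics of order two with nine eigenvalues, and to Götze and Zaitsev [10] for quadratic forms with five. For such statistics, lattice examples rule out any better continuous approximation, and longer expansions require a smoothness condition on the kernel [6]. Closest to our work are the expansions of Götze for functionals of higher order [8, 9], which contain the idea that higher derivatives of a statistic can supply the missing smoothness. In [9], a nondegeneracy condition on the $p$th derivative gives an error $O(m^{-p/2+\varepsilon})$. HSIC is a polynomial of degree four in a normalised sum, so this exponent could not exceed 2.

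We prove three results. First, the null distribution of HSIC has an expansion with remainder $O(m^{-3+\varepsilon})$, under moment and rank conditions alone. To our knowledge, no remainder $o(1/m)$ was previously available for HSIC under such conditions. Second, we compute the first correction and show that it is never identically zero, which gives the exact asymptotic error of the limit in [11]. Third, the remainder is sharp: for categorical data, it exceeds $m^{-3}\exp(c\log m/\log\log m)$ infinitely often.

Section 2 defines the statistic and its limit. Section 3 proves the expansion. Its main tool is a description of the frequencies at which a kernel quadratic form can have a large characteristic function, which we apply to each kernel in turn. Section 4 gives the lower bound, and shows that the gain over $1/m$ comes from centring the features at their *empirical* means.

## 2 Definitions and description of the limit

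We study the following question.

**Problem 1** *Let $Z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample satisfying $\mathcal H_0:\mathbf P_{xy}=\mathbf P_x\mathbf P_y$. With no smoothness assumed of the kernels or marginals, how closely can a continuous function approximate the distribution function of the HSIC statistic?*

Let $k,l$ be measurable kernels with separable reproducing kernel Hilbert spaces $\mathcal F,\mathcal G$ and feature maps $\phi,\psi$. The kernels and marginals do not depend on $m$. We assume throughout that $\mathcal H_0$ holds and that
$$\mathbf E\,k(x,x)^4<\infty,\qquad \mathbf E\,l(y,y)^4<\infty. \tag{1}$$
The centred features $a=\phi(x)-\mathbf E\phi(x)$ and $b=\psi(y)-\mathbf E\psi(y)$ then have eight moments, as does $\zeta=a\otimes b$. Their covariance operators are $C_{xx}$, $C_{yy}$ and $C=C_{xx}\otimes C_{yy}$.

Write $\mathbf K,\mathbf L$ for the Gram matrices, with entries $k_{ij},l_{ij}$, and put $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$. With $\bar b$ the average of the $b_i$, the statistic of [11] is
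$$T_m:=m\,\mathrm{HSIC}_b(Z)=\frac1m\operatorname{trace}(\mathbf{KHLH})=\frac1m\sum_{i,j}\hat l_{ij}\langle a_i,a_j\rangle,\qquad \hat l_{ij}:=\langle b_i-\bar b,b_j-\bar b\rangle. \tag{2}$$
It is nonnegative, with mean $(1-1/m)\operatorname{Tr}C$. Let $(\eta_n)$ be an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_n$. The limit of $T_m$ is $\sum_n\lambda_nz_n^2$, for independent standard normal $z_n$.¹ We denote its distribution function by $F_0$.

Our results require $C_{xx}$ and $C_{yy}$ to have large rank. For a strictly positive definite kernel, such as the Gaussian or Laplace kernel, distinct points have linearly independent features. The rank is therefore infinite unless the marginal is supported on a finite set. The results also apply to distance covariance, through its kernel representation [17].

We write $e(u)=\exp(2\pi\mathrm iu)$ and $f_m(t)=\mathbf E\,e(tT_m)$. On $\mathbb R^r$, $|u|$ is the maximum norm, and $[\![u]\!]$ is the distance from $u$ to $\mathbb Z^r$ in that norm. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\varepsilon$, the kernels and the marginals. In proofs, $m$ is assumed sufficiently large.

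## 3 Description of the null distribution

We first state the expansion and deduce it from two estimates on $f_m$, one for low and one for high frequencies. We then prove these estimates, and end with the consequences for the test threshold.

**Asymptotic expansion of the distribution of $T_m$** To describe the first correction, put $z=2\pi\mathrm it$ and
$$g_0(t)=\prod_n(1-2z\lambda_n)^{-1/2},\qquad B(w,w')=2z\sum_n\frac{\langle w,\eta_n\rangle\langle w',\eta_n\rangle}{1-2z\lambda_n},\qquad B_{ij}=B(\zeta_i,\zeta_j).$$
Thus $g_0$ is the characteristic function of the limit. Define
$$g_1=g_0\left[\frac{\mathbf EB_{11}^2-(\mathbf EB_{11})^2-2\mathbf EB_{12}^2}{8}+\frac{\mathbf EB_{12}^3}{12}+\frac{\mathbf E(B_{11}B_{12}B_{22})}{8}-\frac{\mathbf EB_{11}}{2}\right]. \tag{3}$$

**Theorem 1** *For each $\varepsilon>0$ there is an integer $r_0(\varepsilon)$ with the following property. Suppose $\mathcal H_0$ and (1) hold, and that $C_{xx}$ and $C_{yy}$ have rank at least $r_0(\varepsilon)$. Then*
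$$\sup_{u\in\mathbb R}\left|\mathbf P(T_m\le u)-F_0(u)-\frac{F_1(u)}m-\frac{F_2(u)}{m^2}\right|=O(m^{-3+\varepsilon}). \tag{4}$$
*The functions $F_1,F_2$ are continuously differentiable, vanish at $\pm\infty$, and do not depend on $m$ or $\varepsilon$. They satisfy $\int e(tu)\,dF_j(u)=g_j(t)$, with $g_1$ given by (3) and $g_2$ by (6) below, and $F_1\not\equiv0$. If both ranks are infinite, (4) holds for every $\varepsilon>0$.*

**Proof** Take $\varepsilon<1/100$. Let the ranks be large enough for Theorem 3 below, and for Theorem 2 to give $|g_j|+|g_j'|\lesssim(1+|t|)^{-2/\varepsilon}$. Since $g_j\in L^1$ and $g_j,g_j'\in L^2$, each $g_j$ is the Fourier transform of a bounded, continuous, integrable function. This function is real, because $g_j(-t)=\overline{g_j(t)}$. Let $F_j$ be its integral from $-\infty$. For $j=1,2$ we have $F_j(\infty)=g_j(0)=0$. By (3), $g_1(t)=-z\operatorname{Tr}C+O(t^2)$ near zero, so $F_1\not\equiv0$.

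We use Esseen's inequality [15, Chapter V]. If $F$ has bounded variation, limits 0 and 1 at $-\infty$ and $+\infty$, a bounded derivative, and transform $g$, then for any $U>0$,
$$\sup_u|\mathbf P(T_m\le u)-F(u)|\lesssim\int_0^U|f_m(t)-g(t)|\frac{dt}t+\frac{\sup|F'|}U.$$
Take $F=F_0+F_1/m+F_2/m^2$ and $U=m^3$.

On $[0,m^{-3}]$ we have $|f_m-g|\lesssim t$, since $\mathbf ET_m$ and $g'$ are bounded. By Theorem 2, the range $[m^{-3},m^{2\varepsilon}]$ contributes $O(m^{-3+96\varepsilon}\log m)$. On $[m^{2\varepsilon},m^3]$, the contribution of $|g|$ is $O(m^{-4})$, and that of $|f_m|$ is $O(m^{-3+15\varepsilon})$ by Theorem 3. Replacing $\varepsilon$ by $\varepsilon/97$ gives (4). ∎

**Low frequencies** Here we use classical techniques: an operator expansion going back to Bergström [2], applied to smooth functions of a normalised sum as in [7].

**Theorem 2** *There is a function $g_2$, independent of $m$ and with $g_2(0)=0$, such that for all real $t$,*
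$$|f_m(t)-g_0(t)-g_1(t)/m-g_2(t)/m^2|\lesssim(1+|t|)^{48}m^{-3}.$$
*If $C$ has at least $d$ positive eigenvalues, then $|g_j(t)|+|g_j'(t)|=O_d\big((1+|t|)^{12-d/2}\big)$ for $j=0,1,2$.*

**Proof** Put $s=m^{-1/2}$, $\xi=(\zeta,a,b)$ and $W=(W_0,W_1,W_2)=s\sum_i\xi_i$. Then
$$T_m=\|W_0-sW_1\otimes W_2\|^2.$$
Let $G=(G_0,G_1,G_2)$ be centred Gaussian with the covariance of $\xi$. Under $\mathcal H_0$, its three components are uncorrelated, and hence independent.

*Expansion for a smooth function.* Let $|\chi|_n=\max_{p\le n}\sup_w\|\chi^{(p)}(w)\|/(1+\|w\|)^{192}$. Say that an operator $A$ has *order* $n$ if $|A\chi|_j\lesssim|\chi|_{j+n}$ for each fixed $j$, uniformly in $m$. Define
$$P\chi(w)=\mathbf E\big[\chi(w+s\xi)\mathbf 1\{s\|\xi\|\le1\}\big],\qquad Q_\tau\chi(w)=\mathbf E\chi(w+\sqrt\tau G),$$
and put $Q=Q_{s^2}$ and $D=P-Q$. These operators commute with each other and with differentiation.

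The operators $Q_\tau$ for $\tau\le1$ have order 0. So do $P^j$ for $j\le m$. Indeed, the sum of the truncated vectors $s\xi_i$ has bounded mean and variance, and its summands are bounded by 1. Each of its moments is therefore bounded, by Rosenthal's inequality in Hilbert space [16].

For $p\le7$ we have $s^p\mathbf E[\|\xi\|^p\mathbf 1\{s\|\xi\|>1\}]\le s^8\mathbf E\|\xi\|^8$. Taylor's formula thus gives
$$D=\sum_{p=3}^7s^pD_p+s^8R,\qquad D_p=\frac{\mathbf E\partial_\xi^p-\mathbf E\partial_G^p}{p!},$$
where $\partial_v$ is the derivative in direction $v$, and $R$ has order 8. Expanding $(Q+D)^m$ as far as the sixth occurrence of $D$,
$$P^m=\sum_{n=0}^5\binom mnD^nQ^{m-n}+D^6\sum_{j=0}^{m-6}\binom{j+5}5Q^jP^{m-6-j}.$$
The weights in the last sum total $\binom m6\le s^{-12}$, so the last term is $s^6$ times an operator of order 48. For the other terms, write
$$\binom mnD^n=\frac{(s^{-2}D)^n}{n!}\prod_{i<n}(1-is^2).$$
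With $A=\frac12\mathbf E\partial_G^2$, the heat equation $\frac d{d\tau}Q_\tau=AQ_\tau$ gives
$$Q^{m-n}=Q_{1-ns^2}=Q_1\big(1-ns^2A+\tfrac12n^2s^4A^2\big)+s^6R',$$
where $R'$ has order 6. Finally, if $|\chi|\le1$, then $|\mathbf E\chi(W)-P^m\chi(0)|\le m\mathbf P(s\|\xi\|>1)\lesssim s^6$. Multiplying out, we obtain
$$\mathbf E\chi(W)=\sum_{j=0}^5s^j\,\mathbf E(L_j\chi)(G)+O\big(s^6(1+|\chi|_{48})\big), \tag{5}$$
where $L_j$ is the coefficient of $s^j$ in
$$\sum_{n=0}^5\frac1{n!}\Big(\sum_{p=3}^7s^{p-2}D_p\Big)^n\big(1-ns^2A+\tfrac12n^2s^4A^2\big)\prod_{i<n}(1-is^2).$$
In each term of $L_j$, the number of derivatives is at most $3j$ and has the parity of $j$. In particular, $L_0=1$, $L_1=D_3$ and $L_2=D_4+\frac12D_3^2$.

*Application to HSIC.* Take $\chi_s(w)=e(t\|w_0-sw_1\otimes w_2\|^2)$. For $|s|\le1$, its derivatives in $(s,w)$ of order at most 48 are $O((1+|t|)^{48}(1+\|w\|)^{192})$. Since $\chi_{-s}(-w)=\chi_s(w)$ and $G$ is symmetric, each $s^j\mathbf E(L_j\chi_s)(G)$ is an even function of $s$. Taylor expansion of (5) in $s$ therefore gives the first claim, with coefficients
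$$g_n(t)=\sum_{j+p=2n}\frac1{p!}\,\mathbf E(L_j\partial_s^p\chi_s)(G)\Big|_{s=0},\qquad n=0,1,2. \tag{6}$$

We check that (6) agrees with (3). Gaussian integration gives $\mathbf E\chi_0(G_0+w)=g_0\exp(\frac12B(w,w))$. Differentiating at $w=0$ yields
$$\mathbf E(D_4\chi_0)(G)=\tfrac18g_0\big[\mathbf EB_{11}^2-(\mathbf EB_{11})^2-2\mathbf EB_{12}^2\big],$$
$$\tfrac12\mathbf E(D_3^2\chi_0)(G)=\tfrac1{72}g_0\,\mathbf E\big[6B_{12}^3+9B_{11}B_{12}B_{22}\big].$$
For $(j,p)=(1,1)$, the operator $D_3$ acts on $-\chi_0'(w_0)[w_1\otimes w_2]$. Only the six terms that differentiate each of $w_0,w_1,w_2$ once have nonzero mean, and they contribute $-g_0\mathbf EB_{11}$. The term $(j,p)=(0,2)$ equals $\frac12g_0\mathbf EB_{11}$, because $G_1\otimes G_2$ has covariance $C$. The sum is (3).

*Decay.* Each $g_j$ and $g_j'$ is a finite sum of terms $t^n\mathbf E[\Pi(G)e(t\|G_0\|^2)]$, with $n\le12$ and $\Pi$ a continuous polynomial. Integrate first over $d$ eigencoordinates of $G_0$. For standard normal $z_1$ and fixed $\lambda>0$ and $p\ge0$, we have $|\mathbf Ez_1^pe(t\lambda z_1^2)|\lesssim(1+|t|)^{-1/2}$. This gives the second claim. ∎

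**Resonant frequencies of a single kernel** With discrete data, $f_m$ need not be small at high frequencies, so we must locate the exceptional frequencies. Put
$$N=\sqrt m/\log m.$$
For an $r\times r$ matrix $M$ and $N\le H\le m$, let $h$ be uniform on $\mathbb Z^r\cap[-H,H]^r$. The *resonant set* is
$$\mathcal R(M,H)=\big\{\gamma\in\mathbb R:\ \mathbf P_h\big([\![\gamma Mh]\!]\le1/N\big)\ge m^{-9}\big\}.$$

Let $c$ be a random element of a separable Hilbert space, $c'$ an independent copy, and $\Phi(w)=\mathbf Ee(\langle w,c\rangle)$. Let $u_1,\dots,u_r,v_1,\dots,v_r$ be independent copies of $c-c'$. We call $M(u,v)=(\langle v_s,u_{s'}\rangle)_{s,s'}$ the *random matrix of size $r$ built from $c$*. With $u_h=\sum_sh_su_s$, the entries of $M(u,v)h$ are $\langle v_s,u_h\rangle$.

We need two elementary inequalities. Since $1-\cos2\pi u\ge8[\![u]\!]^2$,
$$|\Phi(w)|^2\le\exp\big(-8\,\mathbf E[\![\langle w,c-c'\rangle]\!]^2\big). \tag{7}$$
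Next, for any random $V\in\mathbb R^r$ and $H\ge2$,
$$\mathbf P([\![V]\!]\le1/H)\le C_r\,\mathbf E_h|\mathbf E\,e(h\cdot V)|. \tag{8}$$
To see this, take $n=\lfloor H/2\rfloor$ and apply the Fejér kernel $\sum_{|j|<n}n^{-2}(n-|j|)e(ju)$ in each coordinate. It is nonnegative, and at least $4/\pi^2$ when $[\![u]\!]\le1/H$.

In the next two lemmas, the constants depend only on $r$.

**Lemma 1** *Let $w_1,\dots,w_n$ be random vectors with any joint law, where $n\ge m/3$. Suppose $\mathbf E\prod_j|\Phi(w_j)|\ge\beta\ge m^{-9}$. Independently of these vectors, draw a uniform index $j$ and independent copies $u_1,\dots,u_r$ of $c-c'$. Then, with probability $1-O(1/\log m)$ over $(j,u)$,*
$$\mathbf P_w\Big(\max_s[\![\langle u_s,w_j\rangle]\!]\le1/N\Big)\ge\beta/4.$$

**Proof** The event $E=\{\prod_j|\Phi(w_j)|\ge\beta/2\}$ has probability at least $\beta/2$. On $E$, (7) gives $\sum_j\mathbf E_u[\![\langle u_1,w_j\rangle]\!]^2\lesssim\log m$. For fixed $w\in E$, Markov's inequality shows that the maximum exceeds $1/N$ with $(j,u)$-probability $O(N^2\log m/n)=O(1/\log m)$. By Fubini's theorem and Markov's inequality again, the pairs $(j,u)$ for which this happens on more than half of $E$ have probability $O(1/\log m)$. ∎

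**Lemma 2** *Let $I,J$ be disjoint sets of at least $m/3$ indices each, and let the $c_i$ be independent copies of $c$. For real numbers $\gamma_{ij}$ and real measurable functions $\Psi_1,\Psi_2$, put*
$$\Psi=\sum_{i\in I,j\in J}\gamma_{ij}\langle c_i,c_j\rangle+\Psi_1((c_i)_{i\in I})+\Psi_2((c_j)_{j\in J}).$$
*If $|\mathbf Ee(\Psi)|\ge m^{-4}$, then $\gamma_{ij}\in\mathcal R(M(u,v),N)$ with probability $1-O(1/\log m)$, where $(i,j)$ is uniform on $I\times J$ and independent of $(u,v)$.*

**Proof** We begin with the symmetrisation of Weyl and Götze [6]. Apply Cauchy–Schwarz in $(c_i)_{i\in I}$, expand the square using copies $c_j'$, and integrate over $(c_i)_{i\in I}$. This gives
$$|\mathbf Ee(\Psi)|^2\le\mathbf E\prod_{i\in I}|\Phi(w_i)|,\qquad w_i=\sum_{j\in J}\gamma_{ij}(c_j-c_j'). \tag{9}$$
By Lemma 1, outside a set of $(i,u)$ of probability $O(1/\log m)$, the vector $V=(\langle u_s,w_i\rangle)_s$ satisfies $\mathbf P([\![V]\!]\le1/N)\ge m^{-8}/4$. For such $(i,u)$, (8) with $H=N$ gives
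$$\mathbf E_h\prod_{j\in J}|\Phi(\gamma_{ij}u_h)|^2\gtrsim m^{-8}.$$
Now apply Lemma 1 with $\beta=4m^{-9}$ to the vectors $\gamma_{ij}u_h$, $j\in J$. The randomness is now that of $h$, and the new copies of $c-c'$ are $v_1,\dots,v_r$. ∎

Call $M$ *$K$-regular* if $M$ and $M^{-1}$ have operator norm at most $K$ for the maximum norm. The next lemma places the resonant frequencies of such a matrix near rationals of small denominator, after one common rescaling. Nothing arithmetic is assumed about $M$. The argument with successive minima is related to Davenport's shrinking lemma [3, Chapter 12]; see [10] for the geometry of numbers in limit theorems.

**Lemma 3** *For $0<\varepsilon<1$, put $p=\lceil21/\varepsilon\rceil$ and $r=r(\varepsilon)=\lceil81p/\varepsilon\rceil$. Let $M$ be $K$-regular of size $r$, let $N\le H\le m$, and let $m\ge m_0(\varepsilon,K)$. There is $\kappa\in[1,m^\varepsilon]$ such that every $\gamma\in\mathcal R(M,H)$ with $|\gamma|\le m^4$ satisfies*
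$$[\![q\kappa\gamma]\!]\le\frac{m^\varepsilon}{HN}\quad\text{for some integer }1\le q\le m^\varepsilon.$$

**Proof** We first reduce to $p$ frequencies. Put $Q=\lfloor m^{\varepsilon/3}\rfloor$ and $\mathcal R'=\mathcal R(M,H)\cap[-m^4,m^4]$. Call a tuple $(\gamma_i)$ from $\mathcal R'$ *separated* if $|\sum n_i\gamma_i|>m^{-2}$ for all integers $|n_i|\le Q$, not all zero. A separated tuple of length $p$ would give $(Q+1)^p\ge m^7$ points of $[-pQm^4,pQm^4]$ at mutual distances above $m^{-2}$, which is impossible.

Choose a separated tuple of maximal length, possibly empty, and pad it with zeros to obtain $\gamma_1,\dots,\gamma_p\in\mathcal R'$. By maximality, each $\gamma\in\mathcal R'$ satisfies
$$\Big|q\gamma-\sum_in_i\gamma_i\Big|\le m^{-2}\quad\text{for some integers }1\le q\le Q,\ |n_i|\le Q.$$
Since $HN\le m^{3/2}$, it suffices to find $\kappa$ with
$$1\le\kappa\lesssim m^{\varepsilon/3},\qquad[\![\kappa\gamma_i]\!]\lesssim\frac{m^{\varepsilon/3}}{HN}\quad(i\le p). \tag{10}$$

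There are at least $(H^rm^{-9})^p$ tuples of integer vectors $(h_1,\dots,h_p)$ with $|h_i|\le H$ and $[\![\gamma_iMh_i]\!]\le1/N$. The differences $(h_i-h_1)_{i\ge2}$ take at most $(5H)^{r(p-1)}$ values. Among the tuples with the most frequent differences, subtract one from all the others. This produces $n\gtrsim H^rm^{-9p}$ distinct $h\in\mathbb Z^r$ with $|h|\le2H$ and $[\![\gamma_iMh]\!]\le2/N$ for all $i$.

Hence the lattice
$$\Lambda=\Big\{\Big(\frac h{2H},\ \frac N2(\gamma_1Mh-w_1),\ \dots,\ \frac N2(\gamma_pMh-w_p)\Big):h,w_1,\dots,w_p\in\mathbb Z^r\Big\}$$
has at least $n$ points in $[-1,1]^d$, where $d=(p+1)r$. Its determinant is $(2H)^{-r}(N/2)^{pr}$. Let $\rho_1\le\dots\le\rho_d$ be its successive minima in the maximum norm. We have $\rho_d\le N$: take $h=0$ with a coordinate vector $(w_1,\dots,w_p)$, or a coordinate vector $h$ with the nearest $w_i$.

Let $s$ be the number of $\rho_i\le1$. Then $s\ge1$, since $n>1$. The number of lattice points in the cube is at most $2^{d-1}\prod_i\lfloor2/\rho_i+1\rfloor$ [12], so $n\lesssim(\rho_1\cdots\rho_s)^{-1}$. Minkowski's second theorem gives $\rho_1\cdots\rho_d\ge\det\Lambda/d!$. Therefore
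$$N^{d-s}\ge\rho_{s+1}\cdots\rho_d\gtrsim n\det\Lambda\gtrsim N^{pr}m^{-9p}.$$
Thus $N^{s-r}\lesssim m^{9p}$, which forces $s\le r+18p$. It follows that $\rho_1^{r+18p}\le\rho_1^s\lesssim H^{-r}m^{9p}$. As $H\le m$, we get $(H\rho_1)^{r+18p}\lesssim m^{27p}$, and so $H\rho_1\lesssim m^{\varepsilon/3}$.

A shortest nonzero vector of $\Lambda$ has $h\ne0$, since otherwise its norm would be at least $N/2>1$. For this $h$,
$$|h|\lesssim m^{\varepsilon/3},\qquad[\![\gamma_iMh]\!]\lesssim\frac{m^{\varepsilon/3}}{HN}\quad(i\le p).$$
Regularity gives $1/K\le|Mh|\lesssim m^{\varepsilon/3}$. Up to sign, $|Mh|$ is a coordinate of $Mh$, so $\kappa=\lceil K\rceil\,|Mh|$ satisfies (10). ∎

**High frequencies** Given the $y_i$, the statistic (2) is quadratic in the $a_i$. Its conditional characteristic function can thus be large only if most entries $\hat l_{ij}$, suitably scaled, are close to integers. These entries have a constant, a linear and a quadratic part in $\bar b$. Each part will save a factor of almost $1/m$.

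**Theorem 3** *Let $0<\varepsilon<1/100$, $r=r(\varepsilon)$, $\varepsilon'=\varepsilon/(4r+1)$ and $r'=r(\varepsilon')$. If $C_{xx}$ and $C_{yy}$ have rank at least $r'$, then*
$$\int_{m^{2\varepsilon}}^{m^3}|f_m(t)|\frac{dt}t\lesssim m^{-3+15\varepsilon}.$$

**Proof** For a tuple $(b_1,\dots,b_{2r+2})$, put
$$u_s=b_{2s-1}-b_{2s}\quad(s\le r),\qquad\Delta=\langle u_1,b_{2r+1}-b_{2r+2}\rangle.$$
Let $v_1,\dots,v_r$ be fresh copies of $b-b'$. Call the tuple *good* if $1/K\le|\Delta|\le K$ and $\mathbf P_v(M(u,v)\text{ is }K\text{-regular})\ge1/K$.

By the rank assumption, the supports of $a-a'$ and $b-b'$ each contain $r'$ linearly independent vectors. Their Gram matrices are invertible, and every neighbourhood of each vector has positive probability. We can therefore fix $K$ so large that each of the following has probability at least $1/K$:

- the random matrix of size $r'$ built from $a$ is $K$-regular;
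- the random matrix of size $r$ built from $b$ is $K$-regular;
- an i.i.d. tuple is good.

From now on, "regular" means $K$-regular. Put $\delta=m^{\varepsilon-1}$ and $\mathcal P=\{1,\dots,2r\}\times\{2r+1,2r+2\}$.

*Step 1: eliminating the first kernel.* Split the indices into nearly equal halves $I,J$. Given $Y=(y_1,\dots,y_m)$, the variable $tT_m$ has the form required in Lemma 2, with $c=a$ and $\gamma_{ij}=2t\hat l_{ij}/m$. Let $E_t$ be the event $|\mathbf E(e(tT_m)\mid Y)|\ge m^{-4}$. Then $|f_m(t)|\le m^{-4}+\mathbf P(E_t)$.

Consider the tuples formed by $2r$ distinct indices from $I$, followed by two distinct indices from $J$. The fraction of these that are good has mean at least $1/K$, and changes by $O(1/m)$ when one $y_i$ is altered. McDiarmid's inequality [14] bounds the probability of a deviation $u$ from the mean by $2\exp(-2u^2/(m\theta^2))$ when each change is at most $\theta$. So the fraction is at least $1/(2K)$, except with exponentially small probability. By (1), we also have $\max_i\|b_i\|\le m^{3/4}$ except with probability $O(m^{-5})$. In that case $|\gamma_{ij}|\le m^4$ for $t\le m^3$.

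Fix $Y\in E_t$ outside these exceptional events. Draw a uniform tuple of indices as above, and an independent matrix $M$ of size $r'$ built from $a$. By Lemma 2 and a union bound, with probability at least $1/(2K^2)-O(1/\log m)$, the tuple is good, $M$ is regular, and all $4r$ corresponding values $\gamma_{ij}$ lie in $\mathcal R(M,N)$. Averaging over $Y$ and using exchangeability,
$$|f_m(t)|\lesssim m^{-4}+\mathbf P\big(M\text{ regular},\ (b_i)_{i\le2r+2}\text{ good},\ \gamma_{ij}\in\mathcal R(M,N)\cap[-m^4,m^4]\text{ on }\mathcal P\big).$$

For fixed regular $M$, Lemma 3 with $\varepsilon'$ provides a number $\kappa$ that does not depend on $t$ or $Y$. On the last event, let $q$ be the product of the $4r$ integers given by that lemma. Then $1\le q\kappa\le m^\varepsilon$, and
$$[\![q\kappa\gamma_{ij}]\!]\le m^{4r\varepsilon'}/N^2\le\delta\quad\text{for all }(i,j)\in\mathcal P.$$
Sum over the at most $m^\varepsilon$ possible $q$, substitute $\omega=2q\kappa t/m$, and average over $M$. We obtain
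$$\int_{m^{2\varepsilon}}^{m^3}|f_m(t)|\frac{dt}t\lesssim m^{-3}+m^\varepsilon\sup\int_{m^{2\varepsilon-1}}^{m^3}p(\omega)\frac{d\omega}\omega, \tag{11}$$
where the supremum is over good tuples, and
$$p(\omega)=\mathbf P\big([\![\omega\hat l_{ij}]\!]\le\delta\text{ for all }(i,j)\in\mathcal P\ \big|\ b_1,\dots,b_{2r+2}\big).$$

*Step 2: three constraints.* Fix a good tuple and condition on it. Suppose $p(\omega)\ge m^{-4}$.

First, $\Delta=\hat l_{1,2r+1}-\hat l_{2,2r+1}-\hat l_{1,2r+2}+\hat l_{2,2r+2}$ is no longer random. Hence
$$[\![\omega\Delta]\!]\le4\delta. \tag{12}$$

Second, consider the vector $V$ with entries
$$V_s=\omega(\hat l_{2s-1,2r+1}-\hat l_{2s,2r+1})=\omega\langle u_s,b_{2r+1}-\bar b\rangle,\qquad s\le r.$$
With probability at least $m^{-4}$ it satisfies $[\![V]\!]\le2\delta\le1/H$, where $H=m^{3/4}$. By (8), with $\Phi$ now referring to $b$,
$$\mathbf E_h|\Phi(\omega u_h/m)|^{m-2r-2}\gtrsim m^{-4}.$$
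Put $M'=M(u,v)$. Lemma 1 shows that
$$\omega/m\in\mathcal R(M',H) \tag{13}$$
with probability $1-O(1/\log m)$ over $v$. Since the tuple is good, the probability that $M'$ is regular and (13) holds is at least $1/(2K)$.

Third, (8) in dimension one gives
$$p(\omega)\lesssim\delta\sum_{|h|\le1/\delta}|\mathbf Ee(h\omega\hat l_{1,2r+1})|.$$
Split the remaining $m-2r-2$ indices into halves. Through the term $\|\bar b\|^2$, the variable $h\omega\hat l_{1,2r+1}$ has the form in Lemma 2, with every coefficient equal to $2h\omega/m^2$. Let $M''$ be an independent matrix of size $r$ built from $b$. Lemma 2 implies
$$|\mathbf Ee(h\omega\hat l_{1,2r+1})|\le m^{-4}+2K\,\mathbf P\big(M''\text{ regular},\ 2h\omega/m^2\in\mathcal R(M'',N)\big).$$

Let $\nu(\omega)$ be the number of integers $|h|\le m$ with $2h\omega/m^2\in\mathcal R(M'',N)$. Together, the three constraints give, for every $\omega$,
$$p(\omega)\lesssim m^{-4}+\delta\,\mathbf E\big[\mathbf 1\{M',M''\text{ are regular, and (12), (13) hold}\}\,\nu(\omega)\big]. \tag{14}$$

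*Step 3: counting.* Fix regular $M'$ and $M''$. Let $\kappa',\kappa''$ be given by Lemma 3, with parameter $\varepsilon$, for $\mathcal R(M',H)$ and $\mathcal R(M'',N)$. The frequencies $\omega/m$ and $2h\omega/m^2$ are at most $m^4$ in absolute value, so the lemma applies to them. We treat separately each of the at most $m^{2\varepsilon}$ pairs $(q',q'')$ of integers that it can return. Put $\sigma'=q'\kappa'$ and $\sigma''=q''\kappa''$, both of which lie in $[1,m^{2\varepsilon}]$.

The bound $[\![\sigma'\omega/m]\!]\le m^\varepsilon/(HN)$ gives an integer $0\le j\le m^3$ with
$$|\omega-jm/\sigma'|\le m^{\varepsilon-1/4}\log m\le m^{-1/5}. \tag{15}$$
If $j=0$, then $|\omega\Delta|<1/2$, and (12) forces $\omega\le4K\delta<m^{2\varepsilon-1}$. This lies outside the range of integration. For each $j\ge1$, the set of $\omega$ satisfying (12) and (15) has length $O(\delta)$, and on it $\omega\gtrsim jm^{1-2\varepsilon}$.

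The integers $h$ associated with $q''$ satisfy $[\![2\sigma''h\omega/m^2]\!]\le m^\varepsilon/N^2$. By (15), this implies
$$[\![\theta hj]\!]\le m^{2\varepsilon-1},\qquad\text{where }\theta=\frac{2\sigma''}{\sigma'm}\in[2m^{-1-2\varepsilon},2m^{-1+2\varepsilon}].$$
We count such pairs $(h,j)$ with $S\le j<2S$ through their product $n=hj$, which satisfies $|n|\le2Sm$. The number of admissible $n$ is
$$O\big((1+\theta Sm)(1+m^{2\varepsilon-1}/\theta)\big)=O(Sm^{6\varepsilon}).$$
A nonzero integer $n$ has $O(|n|^{\varepsilon/5})$ divisors, so it arises from $O(m^\varepsilon)$ pairs. The value $n=0$ arises from $S$ pairs. There are thus $O(Sm^{7\varepsilon})$ pairs in all.

When the last term of (14) is integrated against $d\omega/\omega$, this range of $j$ contributes
$$O\Big(\delta\cdot\frac{\delta}{Sm^{1-2\varepsilon}}\cdot Sm^{7\varepsilon}\Big)=O(m^{-3+11\varepsilon}).$$
Sum over $S=1,2,4,\dots$ and over $(q',q'')$, and average over $M',M''$. The integral on the right of (11) is then $O(m^{-3+14\varepsilon})$, uniformly over good tuples. ∎

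**Approximating the test threshold** Suppose both ranks are infinite. Theorem 1 identifies the error of the limit in [11] exactly:
$$\lim_{m\to\infty}m\sup_u|\mathbf P(T_m\le u)-F_0(u)|=\sup_u|F_1(u)|\in(0,\infty).$$
It also shows how to remove this error. For $0<\alpha<1$, continuity provides a solution $u_m$ of
$$F_0(u_m)+F_1(u_m)/m+F_2(u_m)/m^2=1-\alpha.$$
Rejecting when $T_m>u_m$ gives a Type I error of $\alpha+O(m^{-3+\varepsilon})$, uniformly in $\alpha$. Like the quantile of $F_0$, this threshold depends on the marginals.

## 4 Examples

We give two examples, both using the kernel that equals one on identical arguments and zero otherwise. The first shows that Theorem 1 is sharp, and the second isolates the role of empirical centring. In each, we use the fact that a distribution function with a jump of size $\beta$ is at distance at least $\beta/2$ from every continuous function.

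**Categorical data** Let $x$ and $y$ be independent, each taking every value in $\{0,1,2,\dots\}$ with positive probability. The kernels are bounded and both ranks are infinite, so Theorem 1 holds for every $\varepsilon$.

**Theorem 4** *In this example, let $\mathcal E_m=\inf_F\sup_u|\mathbf P(T_m\le u)-F(u)|$, where the infimum is over continuous $F$. Then $\mathcal E_m\ge1/(12m^3)$ for all $m$. Moreover, for infinitely many $m$,*
$$\mathcal E_m\ge m^{-3}\exp\Big(\frac{\log m}{30\log\log m}\Big).$$

**Proof** With $S_x=\sum_{i,j}k_{ij}$ and $S_y=\sum_{i,j}l_{ij}$,
$$m^3T_m=m^2\sum_{i,j}k_{ij}l_{ij}-2m\sum_{i,j,q}k_{ij}l_{iq}+S_xS_y \tag{16}$$
is an integer. Since $\mathbf ET_m\le1$, at least half of the probability lies on the $2m^3+1$ possible values of $T_m$ in $[0,2]$. This proves the first claim.

For the second, let $n$ be large, and let $m$ be a product of $2n$ distinct primes in $(n^9,2n^9]$. Such primes exist by the prime number theorem. Then $L:=\log m$ satisfies $n\le L\le20n\log n$. We will show that $m$ divides $S_xS_y$ with probability much larger than $1/m$.

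Let $q$ divide $m$, with $1<q\le m^{2/3}$, and let $h$ be coprime to $q$. Note that $q$ is odd and $L\le q^{1/8}$. Split the indices into halves $I,J$, and apply (9) with $c=\phi(x)$:
$$|\mathbf Ee(hS_x/q)|^2\le\mathbf E|\Phi(2hV/q)|^{|I|},\qquad V=\sum_{j\in J}(\phi(x_j)-\phi(x_j')).$$
Put $w_s=\langle V,\phi(s)-\phi(0)\rangle$ for $1\le s\le24$. By (7), the integrand is at most $\exp(-c_0L^2)$, for a constant $c_0>0$, unless $[\![2hw_s/q]\!]\le1/N$ for every $s$.

The vector $w\in\mathbb Z^{24}$ is a sum of $|J|$ bounded, centred i.i.d. vectors with nonsingular covariance. Each of its values therefore has probability $O(m^{-12})$ [5]. By [14], $|w|\le L\sqrt m$ except with probability $O(m^{-6})$. In each coordinate, the number of integers $|w_s|\le L\sqrt m$ with $[\![2hw_s/q]\!]\le1/N$ is at most a constant times
$$\Big(1+\frac{L\sqrt m}q\Big)\Big(1+\frac{qL}{\sqrt m}\Big)\lesssim\sqrt m\,L^2q^{-1/2}\le\sqrt m\,q^{-1/4}.$$
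Hence $|\mathbf Ee(hS_x/q)|^2\lesssim q^{-6}$. For any divisor $d\le m^{2/3}$ of $m$, Fourier inversion modulo $d$ now gives
$$\mathbf P(d\text{ divides }S_x)=\frac1d\sum_{q\mid d}\ \sum_{\substack{h\bmod q\\ \gcd(h,q)=1}}\mathbf Ee(hS_x/q)=\frac{1+O(n^{-9})}d. \tag{17}$$
The same holds for $S_y$. Every product of at most $n+1$ of our primes is below $m^{2/3}$, so (17) applies to it.

Let $d$ be a product of $n$ of the primes. Subtracting from (17) the probabilities for $dp$, over the $n$ primes $p$ dividing $m/d$, gives $\mathbf P(\gcd(S_x,m)=d)\ge(1-o(1))/d$. Independently, $m/d$ divides $S_y$ with probability $(1+o(1))d/m$. These joint events are disjoint for different $d$, so
$$\mathbf P(m\text{ divides }S_xS_y)\ge\frac1{2m}\binom{2n}n.$$

On this event, $m^2T_m$ is an integer by (16). Changing one observation alters $\sqrt{T_m}$ by $O(m^{-1/2})$, so $\mathbf P(T_m>L^2)=O(m^{-2})$ by [14]. Thus $T_m$ has an atom of mass at least a constant times $\binom{2n}n/(m^3L^2)$. For large $n$, this mass exceeds $2^{n+1}/m^3$. Since $n\ge L/(20\log L)$ and $(\log2)/20>1/30$, the claim follows. ∎

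**Centring at the population means** Now let $x$ and $y$ be independent and uniform on $n$ points, where $n>r_0(\varepsilon)$ is fixed. Both ranks equal $n-1$, so (4) holds. If the empirical means in (2) are replaced by the population means, the statistic becomes
$$\frac1m\sum_{i,j}\Big(k_{ij}-\frac1n\Big)\Big(l_{ij}-\frac1n\Big).$$
This has the same limit as $T_m$, is nonnegative, and has mean at most one. Its values are multiples of $1/(n^2m)$, however, so every continuous approximation to its distribution function has error at least $1/(12n^2m)$. Estimating the means thus improves the attainable accuracy by almost two powers of $m$.

## 5 Conclusion

We have refined the null limit of HSIC to an expansion with two correction terms and a remainder $O(m^{-3+\varepsilon})$. Only moment and rank conditions are needed, so discrete and structured domains are covered as well as continuous ones. Under these conditions the exponent cannot be improved, and the factor $m^\varepsilon$ cannot be reduced to a power of $\log m$.

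The result concerns fixed kernels and marginals. Our rank threshold, of order $\varepsilon^{-6}$, has not been optimised. We have also not analysed thresholds in which the $F_j$ are estimated from the sample, and it remains to determine how much of the accuracy of (4) they can retain.

## Footnotes

¹ The nonzero $\lambda_n$ are the eigenvalues of the integral operator in [11, Theorem 2] multiplied by $\binom42=6$, the usual factor for a statistic of order four; see [18].

## References

[1] V. Bentkus and F. Götze. Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.*, 27(1):454–521, 1999.

[2] H. Bergström. On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.*, 34:1–34, 1951.

[3] H. Davenport. *Analytic Methods for Diophantine Equations and Diophantine Inequalities*. Cambridge University Press, second edition, 2005.

[4] D. Edelmann. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793, 2026.

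[5] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9:290–308, 1968.

[6] F. Götze. Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete*, 50:333–355, 1979.

[7] F. Götze. On Edgeworth expansions in Banach spaces. *Ann. Probab.*, 9(5):852–859, 1981.

[8] F. Götze. Expansions for von Mises functionals. *Z. Wahrsch. Verw. Gebiete*, 65:599–625, 1984.

[9] F. Götze. Edgeworth expansions in functional limit theorems. *Ann. Probab.*, 17(4):1602–1634, 1989.

[10] F. Götze and A. Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.*, 42(1):354–397, 2014.

[11] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf, and A. J. Smola. A kernel statistical test of independence. In *NIPS 20*, 2008.

[12] M. Henk. Successive minima and lattice points. *Rend. Circ. Mat. Palermo (2) Suppl.*, 70:377–384, 2002.

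[13] C. Liu, S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu. Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656, 2026.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[15] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

[17] D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41(5):2263–2291, 2013.

[18] Q. Zhang, S. Filippi, A. Gretton, and D. Sejdinovic. Large-scale kernel methods for independence testing. *Statistics and Computing*, 28:113–130, 2018.
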